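# THE ANGLE OF A MAXIMAL MONOTONE OPERATOR AND THE THRESHOLD OF THE VARIABLE METRIC PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Abstract* — We attach an angle $\alpha(T)\in[0,\pi/2]$ to every maximal monotone operator $T$ on a real Hilbert space, and show that it determines how freely the metric may move in the proximal point algorithm for a solvable inclusion $w\in Tx$. Let the metrics, step sizes included, be subject only to $H\preceq H_n\preceq\kappa H$. If $\kappa<\cot^2(\alpha(T)/2)$, the residuals are square summable and, in finite dimension, the iterates have finite length and converge to a solution. If $\kappa>\cot^2(\alpha(T)/2)$, the algorithm has a nonconstant periodic orbit for some $w$, some $H$ and some such metrics. The positive results allow a small relaxation, errors and, for bounded iterates, a perturbation of $T$, the last two under summability conditions. The main tool is a sharp quantitative form of cyclic monotonicity.

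*Résumé* — Nous associons un angle $\alpha(T)$ à tout opérateur maximal monotone et étudions l'algorithme proximal pour une inclusion résoluble $w\in Tx$, sous la seule condition $H\preceq H_n\preceq\kappa H$, les pas étant inclus dans les métriques. Si $\kappa<\cot^2(\alpha(T)/2)$, les résidus sont de carré sommable et, en dimension finie, les itérés convergent vers une solution. Au-delà de ce seuil, l'algorithme peut cycler pour un choix convenable de $w$, de $H$ et des métriques.

*Key words:* proximal regularization, variable metric, perturbation, sectorial operator, cyclic monotonicity, finite length.

*AMS Subject Classification:* 47H05, 65J15, 65K10.

## 1. INTRODUCTION

Given a maximal monotone operator $T$ on a real Hilbert space $\mathcal H$, we are concerned with the inclusion

$$(P)\qquad 0\in T\bar x .$$

R. T. Rockafellar [16] solved it by iterating resolvents of $T$. P. Alexandre, V. H. Nguyen and P. Tossings [1] then let the metric, the operator and a relaxation parameter change together, according to the rule

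$$(PGPR)\qquad z_n=z_{n-1}+\vartheta_n\big[(I+H_n^{-1}T_n)^{-1}z_{n-1}-z_{n-1}\big]+e_n .$$

Their step size $\lambda_n$ enters only through $H_n/\lambda_n$, and we include it in $H_n$. Without perturbation, relaxation or error, the rule becomes

$$(GPR)\qquad z_n=(I+H_n^{-1}T)^{-1}z_{n-1}.$$

A variable metric is meant to be chosen afresh at each iteration, yet [1] requires $\sum\|H_n-H\|<+\infty$. Later theorems for general monotone operators also make the metric settle down. P. L. Combettes and B. C. Vũ [6] ask that $H_{n+1}\preceq(1+\eta_n)H_n$ with $\sum\eta_n<+\infty$. L. A. Parente, P. A. Lotito and M. V. Solodov [14] use a two-sided version of this condition, and [12] treats semidefinite metrics in the same spirit.

More is known when $T$ is a subdifferential, because the objective decreases whatever the metric. This is exploited in [4] and, together with the Kurdyka-Łojasiewicz inequality, in [10]. For a fixed metric in finite dimension, bounded proximal sequences of a convex function have finite length [7], by an argument going back to P. Manselli and C. Pucci [13]; see [8] for relaxations of the underlying geometric condition. A general monotone operator has no objective to decrease.

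We ask how much free variation of the metric a given operator tolerates. The only constraint is

$$H\preceq H_n\preceq\kappa H,\qquad\forall n\in\mathbb N^*. \tag{1.1}$$

We define an angle $\alpha(T)$, which for a linear operator is the half-angle of the smallest sector containing its numerical range [11], and we set

$$\kappa(T)=\cot^2\frac{\alpha(T)}2\in[1,+\infty].$$

This number is the exact threshold, for every maximal monotone operator, in the following sense.

★ If $\kappa<\kappa(T)$, then for every $w$ in the range of $T$, every $H$ and all metrics satisfying (1.1), the rule (GPR) applied to $T-w$ has square summable residuals. In finite dimension, its iterates have finite length and converge to a solution.

★ If $\kappa>\kappa(T)$, the rule has a nonconstant periodic orbit for some such $w$, $H$ and $\{H_n\}$.

The threshold is infinite exactly for subdifferentials. It is at least $3$ for $3$-cyclically monotone operators, and equals $1$ for a nonzero skew linear operator. In infinite dimension the iterates can diverge below the threshold. We do not decide the case $\kappa=\kappa(T)$, and (1.1) excludes step sizes tending to $0$ or to $+\infty$.

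Section 2 introduces the angle and the inequality that replaces the missing objective. Section 3 contains a geometric estimate. Section 4 combines the two to study a fixed metric with relative errors. Section 5 treats (PGPR), and Section 6 shows that the threshold is exact.

**Notations and conventions**

The letters $H$, $H_n$ stand for bounded self-adjoint positive operators with bounded inverse, and $\preceq$ is the order of quadratic forms. We write $\langle x,y\rangle_H=\langle x,Hy\rangle$, $J_\mu^T=(I+\mu T)^{-1}$ and $A_\mu^T=(I-J^T_\mu)/\mu$. We use freely the following facts [5]: $J^T_\mu$ is nonexpansive, $A^T_\mu$ is maximal monotone and $1/\mu$-Lipschitz, $A^T_\mu x\in TJ^T_\mu x$, and $\|A^T_\mu x\|\le\|v\|$ for $v\in Tx$. As in [1], perturbations are measured by the variational metric

$$\delta_\rho(T_n,T)=\sup_{\|x\|\le\rho}\|J_1^{T_n}x-J_1^Tx\|.$$

## 2. THE ANGLE OF A MAXIMAL MONOTONE OPERATOR

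A *surface of $T$* is a locally Lipschitz map $(X,V)$ from an open subset of $\mathbb R^2$ into the graph of $T$. By Rademacher's theorem for Hilbert-valued maps [3, Chapter 6], it is Fréchet differentiable almost everywhere. At a point of differentiability we consider the $2\times2$ matrix

$$G=(DX)^*DV,\qquad G_{ij}=\langle\partial_iX,\partial_jV\rangle .$$

The monotonicity of $T$ gives $\langle Gp,p\rangle\ge0$ for all $p\in\mathbb R^2$.

**DEFINITION 2.1:** *The angle $\alpha(T)$ is the least $\alpha\in[0,\pi/2]$ such that every surface of $T$ satisfies, almost everywhere,*

$$\cos\alpha\,|G_{12}-G_{21}|\le\sin\alpha\,(G_{11}+G_{22}). \tag{2.1}$$

**PROPOSITION 2.2:**

(a) *The operators $\gamma T-w$ ($\gamma>0$, $w\in\mathcal H$) have the same angle as $T$, and so has $H^{-1}T$ for the inner product $\langle\cdot,\cdot\rangle_H$. Moreover, $\alpha(A^T_\mu)\le\alpha(T)$.*

(b) *If $B:\mathcal H\to\mathcal H$ is monotone and Lipschitz, then $\alpha(T+B)\le\max\{\alpha(T),\alpha(B)\}$.*

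(c) *If $T$ is $k$-cyclically monotone, $k\ge3$, then $\alpha(T)\le\pi/k$. In particular, subdifferentials have angle $0$.*

(d) *If $K$ is bounded and linear from $\mathcal H$ to a Hilbert space on which $B$ is $\mu$-strongly monotone and $L$-Lipschitz, then $\cos\alpha(K^*BK)\ge\mu/L$.*

*Proof:* (a) The first two operations multiply $G$ by $\gamma$ and by $1$. A surface of $A^T_\mu$ has the form $(X+\mu V,V)$, where $(X,V)$ is a surface of $T$. This adds to $G$ the symmetric nonnegative matrix $\mu(DV)^*DV$.

(b) If $(X,V)$ is a surface of $T+B$, then $(X,V-BX)$ and $(X,BX)$ are surfaces of $T$ and $B$, and their matrices add up to $G$.

(c) Near a point of differentiability, write the cyclic inequality on the image of a small regular $k$-gon, in both orientations. Divide by the square of its radius and let the radius go to $0$. We obtain

$$(1-\cos\tfrac{2\pi}k)(G_{11}+G_{22})\pm\sin\tfrac{2\pi}k\,(G_{12}-G_{21})\ge0,$$

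which is (2.1) with $\alpha=\pi/k$. The linear case is due to E. Asplund [2].

(d) Set $Y=KX$ and $W=BY$, so that $G=(DY)^*DW$ almost everywhere. Let $a=\|\partial_1Y\|^2+\|\partial_2Y\|^2$. The Hermitian product of $\partial_1W+i\partial_2W$ with $\partial_1Y+i\partial_2Y$ is $G_{11}+G_{22}+i(G_{12}-G_{21})$. Its modulus is at most $La$ and its real part is at least $\mu a$. ■

The angle is defined infinitesimally, but it controls cycles of any size and any order.

**THEOREM 2.3:** *Let $v_n\in Tx_n$ for $1\le n\le N$, and set $x_0=x_N$. Then*

$$\sum_{n=1}^N\langle v_n,x_n-x_{n-1}\rangle\ge-\sin\alpha(T)\Big(\sum_{n=1}^N\|v_n\|^2\Big)^{1/2}\Big(\sum_{n=1}^N\|x_n-x_{n-1}\|^2\Big)^{1/2} \tag{2.2}$$

*and*

$$\cos^2\alpha(T)\sum_{n=1}^N\|v_n\|^2\le\sum_{n=1}^N\|x_n-x_{n-1}+v_n\|^2. \tag{2.3}$$

*Proof:* Since $a^2+b^2-2ab\sin\alpha\ge a^2\cos^2\alpha$, (2.3) follows from (2.2). We may assume $N\ge2$ and $\alpha(T)<\pi/2$. It is enough to prove (2.2) with an arbitrary $\alpha\in\,]\alpha(T),\pi/2[$ in place of $\alpha(T)$. Replacing $T$ by $A^T_\mu$ and $x_n$ by $x_n+\mu v_n$, and letting $\mu\to0$ at the end, we may also assume that $T$ is everywhere defined and Lipschitz. We extend the data $N$-periodically and set $\beta=\alpha/\pi\in\,]0,\frac12[$.

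1° *For $|s|\le1$, the number*

$$b(s)=\int_0^{\pi/2}e^{is\varphi}\,\frac{\tan^\beta\varphi}{\sin\varphi}\,d\varphi$$

*is nonzero and satisfies $|\arg b(s)|\le\alpha/2$.*

We have $\cos s\varphi\ge\cos\varphi$ and $|\sin s\varphi|\le\sin\varphi$. The formula $\int_0^{\pi/2}\tan^r\varphi\,d\varphi=\pi/(2\cos\frac{r\pi}2)$, valid for $|r|<1$, then gives

$$\operatorname{Re}b(s)\ge\frac{\pi}{2\sin(\alpha/2)},\qquad|\operatorname{Im}b(s)|\le\frac\pi{2\cos(\alpha/2)} .$$

2° *Construction of a harmonic map spanning the cycle.*

In the complexification of $\mathcal H$, write

$$x_n-x_{n-1}=\sum_{k=1}^{N-1}c_ke^{2\pi ikn/N},\qquad c_{N-k}=\overline{c_k}.$$

Set $s_k=2k/N-1$ and $b_k=b(s_k)$. For $\zeta=t+iy$ with $y>0$, define

$$g(\zeta)=-\frac1{\sin\alpha}\sum_{k=1}^{N-1}\frac{c_k}{\overline{b_k}}\,e^{is_k\zeta},\qquad F(\zeta)=g(\zeta)\,\frac{(\tan\zeta)^\beta}{\sin\zeta}.$$

We use the principal branch, which is legitimate because $\tan$ maps the upper half-plane into itself. Since $s_{N-k}=-s_k$ and $b_{N-k}=\overline{b_k}$, the function $g$ is $\mathcal H$-valued on the real axis.

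The function $F$ is holomorphic and $N\pi$-periodic, and it is $O(e^{-2y/N})$ as $y\to+\infty$. Moreover,

$$\|F(\zeta)\|\le C\operatorname{dist}(\zeta,\tfrac\pi2\mathbb Z)^{\beta-1},\qquad0<y\le1. \tag{2.4}$$

Thus $\Phi(\zeta)=-i\int_0^\infty F(\zeta+ir)\,dr$ is a bounded periodic primitive of $F$, continuous up to the real axis. The map $X=\operatorname{Im}\Phi$ is harmonic, with $\partial_tX=\operatorname{Im}F$ and $\partial_yX=\operatorname{Re}F$.

Let $f(t)=g(t)|\tan t|^\beta/\sin t$. The boundary value of $F$ is

$$f\ \text{ on }\ \Gamma_n^+=\,]n\pi,n\pi+\tfrac\pi2[,\qquad e^{i\alpha}f\ \text{ on }\ \Gamma_n^-=\,]n\pi-\tfrac\pi2,n\pi[.$$

The substitutions $t=n\pi\mp\varphi$ give

$$\sin\alpha\int_{\Gamma_n^-}f=x_n-x_{n-1},\qquad\xi_n:=-\sin\alpha\int_{\Gamma_n^+}f=\sum_{k=1}^{N-1}\frac{b_k}{\overline{b_k}}\,c_ke^{2\pi ikn/N}. \tag{2.5}$$

Hence $X(\cdot,0)$ is constant on each $\Gamma_n^+$, and its increment across $\Gamma_n^-$ is $x_n-x_{n-1}$. After adding a constant to $X$, we have $X=x_n$ on $\Gamma_n^+$ for every $n$.

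3° *We have $\sum_{n=1}^N\langle v_n,\xi_n\rangle\ge0$.*

Set $V=TX$, so that $(X,V)$ is a surface of $T$, and

$$Q_1=\sin\alpha\,\partial_tX+\cos\alpha\,\partial_yX,\qquad Q_2=\sin\alpha\,\partial_yX-\cos\alpha\,\partial_tX .$$

As $X$ is harmonic, $\partial_tQ_1+\partial_yQ_2=0$. By (2.1), almost everywhere,

$$\partial_t\langle V,Q_1\rangle+\partial_y\langle V,Q_2\rangle=\sin\alpha\,(G_{11}+G_{22})+\cos\alpha\,(G_{21}-G_{12})\ge0 .$$

Integrate over $[0,N\pi]\times[h,+\infty[$. The lateral terms cancel by periodicity and the term at infinity vanishes, so

$$-\int_0^{N\pi}\langle V,Q_2\rangle(t,h)\,dt\ge0 .$$

As $h\to0$, $Q_2$ tends to $0$ on $\Gamma_n^-$. On $\Gamma_n^+$ it tends to $f\sin\alpha$, while $V$ tends to $v_n$. Dominated convergence, justified by (2.4), proves the assertion.

4° *Conclusion.*

By 1°, $b_k/\overline{b_k}=e^{i\psi_k}$ with $|\psi_k|\le\alpha$, so $|1-e^{i\psi_k}\cos\alpha|\le\sin\alpha$. Parseval's identity and (2.5) yield

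$$\sum\|x_n-x_{n-1}-\xi_n\cos\alpha\|^2\le\sin^2\alpha\sum\|x_n-x_{n-1}\|^2 .$$

By 3°, the left side of (2.2) is at least $\sum\langle v_n,x_n-x_{n-1}-\xi_n\cos\alpha\rangle$. The Cauchy-Schwarz inequality ends the proof. ■

**COROLLARY 2.4:** *$\alpha(T)=0$ if and only if $T$ is the subdifferential of a proper closed convex function.*

*Proof:* If $\alpha(T)=0$, then $T$ is cyclically monotone by (2.2), and a maximal monotone, cyclically monotone operator is such a subdifferential [15]. The converse is Proposition 2.2(c). ■

*Remark 2.5:* The constant in (2.2) is approached by the plane rotation of angle $\alpha$ on regular polygons with many sides. For linear operators, (2.3) is a periodic discrete form of the maximal $L^2$ regularity of L. de Simon [9]. Replacing the increments by the filtered sequence $\{\xi_n\}$ is in the spirit of the multipliers of G. Zames and P. L. Falb [19]. The mixed boundary problem solved in 2° is that of a Hall plate, treated by conformal mapping by R. F. Wick [18].

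## 3. A LENGTH INEQUALITY IN FINITE DIMENSION

The next result concerns an arbitrary polygonal line. Its proof combines the mean width argument of [13] and [7] with an induction on the dimension spanned by the normals.

**PROPOSITION 3.1:** *For every $d\in\mathbb N^*$ and $\theta\in\,]0,1]$ there is a constant $L$ such that all $y_0,\dots,y_n\in\mathbb R^d$ satisfy*

$$\sum_{j<n}\operatorname{dist}\big(y_j,\operatorname{conv}\{y_{j+1},\dots,y_n\}\big)\le\theta\sum_{j<n}\|y_{j+1}-y_j\|+L\operatorname{diam}\{y_0,\dots,y_n\}.$$

*Proof:* Let $K_j=\operatorname{conv}\{y_j,\dots,y_n\}$. For $a\le b$, set

$$\Lambda(a,b)=\sum_{a\le j<b}\|y_{j+1}-y_j\|,\qquad D(a,b)=\sum_{a\le j<b}\operatorname{dist}(y_j,K_{j+1}),\qquad\Pi(a,b)=\max_{a\le j\le b}\operatorname{dist}(y_j,K_b).$$

Let $N(a,b)$ be the set of unit vectors $u$ for which there is $j\in[a,b]$ with $\langle u,z-y_j\rangle\le0$ for all $z\in K_b$. We have $D\le\Lambda$, and both $\Pi$ and $N$ increase with the interval $[a,b]$. We call $[a,b]$ *$(k,\tau)$-flat* if all of $N(a,b)$ lies within distance $\tau$ of one $k$-dimensional subspace.

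For $0\le k\le d$, we construct $\tau_k\in\,]0,\frac12]$ and $L_k\ge1$, depending only on $k$ and $\theta$, such that

$$D(a,b)\le k\theta\,\Lambda(a,b)+L_k\,\Pi(a,b)\quad\text{whenever }[a,b]\text{ is }(k,\tau_k)\text{-flat}. \tag{3.1}$$

Every interval is $(d,\tau_d)$-flat, so (3.1), used with $\theta/d$, gives the proposition.

For $k=0$, take $\tau_0=\frac12$ and $L_0=1$. Flatness then means $N(a,b)=\emptyset$, and the separation theorem gives $D(a,b)=0$. For $k\ge1$, assume (3.1) at rank $k-1$ and set

$$\eta=\frac\theta{2(L_{k-1}+1)},\qquad M=\frac2\eta\Big(\frac{16k}{\eta\tau_{k-1}}\Big)^k,\qquad\tau=\tau_k=\min\Big\{\frac{\tau_{k-1}}2,\frac\theta{8M}\Big\},\qquad L_k=\frac1\eta+3M .$$

Let $[a,b]$ be $(k,\tau)$-flat with respect to a subspace $E$, and let $P$ be the orthogonal projection on $E$.

1° *Subdivision of $[a,b]$.*

Set $a_0=a$. Let $a_{i+1}$ be the first index in $]a_i,b]$ such that $\Pi(a_i,a_{i+1})<\eta\Lambda(a_i,a_{i+1})$, and stop at $a_r$ when there is none. Then $D(a_r,b)\le\Lambda(a_r,b)\le\Pi(a,b)/\eta$. For $i<r$, set $b_i=a_{i+1}-1$. By construction,

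$$\Pi(a_i,b_i)\ge\eta\Lambda(a_i,b_i),\qquad D(a_i,a_{i+1})\le D(a_i,b_i)+\eta\Lambda(a_i,a_{i+1}). \tag{3.2}$$

If $[a_i,b_i]$ is $(k-1,\tau_{k-1})$-flat, the induction hypothesis gives

$$D(a_i,b_i)\le[(k-1)\theta+L_{k-1}\eta]\,\Lambda(a_i,a_{i+1}).$$

Denoting by $\mathcal I$ the set of the other indices $i<r$, we get

$$D(a,b)\le(k-\tfrac12)\theta\,\Lambda(a,b)+\frac{\Pi(a,b)}\eta+\sum_{i\in\mathcal I}\Lambda(a_i,b_i). \tag{3.3}$$

2° *A penalized support function.*

For $a\le j\le b$ and $w$ in the ball $B=\{w\in E:\|w\|\le2\}$, set

$$h_j(w)=\max_{z\in K_j}\big[\langle w,z\rangle-2\tau\|z-y_j\|\big]-2\tau\Lambda(a,j).$$

By the triangle inequality, $h_j(w)$ is nonincreasing in $j$. Every point of $K_a$ is within $\Pi(a,b)$ of $K_b$, and $\|y_a-y_b\|\le\Lambda(a,b)$. Therefore

$$h_a(w)-h_b(w)\le3\Pi(a,b)+4\tau\Lambda(a,b). \tag{3.4}$$

3° *Each $i\in\mathcal I$ lowers $h$ on a set of fixed volume.*

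Let $i\in\mathcal I$ with $\Lambda_i=\Lambda(a_i,b_i)>0$. As $[a_i,b_i]$ is not $(k-1,\tau_{k-1})$-flat, we can choose successively $u_1,\dots,u_k\in N(a_i,b_i)$, each $u_l$ at distance more than $\tau_{k-1}$ from the span of $Pu_1,\dots,Pu_{l-1}$. Since $\|u_l-Pu_l\|\le\tau$, the parallelotope built on $Pu_1,\dots,Pu_k$ has volume at least $(\tau_{k-1}/2)^k$.

By (3.2), there are $j\in[a_i,b_i]$ and $u\in N(a_i,b_i)$ such that $\langle u,z-y_j\rangle\le-\eta\Lambda_i$ on $K_{b_i}$. We also have $\langle u_l,z-y_j\rangle\le\Lambda_i$ on $K_{b_i}$.

Let $u'=u+\sum_lt_lu_l$ with $0\le t_l\le\eta/(2k)$, and $w=Pu'$. Then $w\in B$ and $\|u'-w\|\le2\tau$. For $z\in K_{b_i}$,

$$\langle w,z-y_j\rangle\le-\tfrac\eta2\Lambda_i+2\tau\|z-y_{b_i}\|+2\tau\Lambda(j,b_i).$$

It follows that

$$h_{b_i}(w)\le\langle w,y_j\rangle-2\tau\Lambda(a,j)-\tfrac\eta2\Lambda_i\le h_j(w)-\tfrac\eta2\Lambda_i\le h_{a_i}(w)-\tfrac\eta2\Lambda_i .$$

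These vectors $w$ fill a subset of $B$ of volume at least $(\eta\tau_{k-1}/(4k))^k$.

4° *Conclusion.*

Integrate $h_{a_i}-h_{b_i}\ge0$ over $B$, whose volume is at most $4^k$, and sum over $i\in\mathcal I$. With (3.4), this gives

$$\sum_{i\in\mathcal I}\Lambda(a_i,b_i)\le M\,[3\Pi(a,b)+4\tau\Lambda(a,b)]\le3M\,\Pi(a,b)+\tfrac\theta2\Lambda(a,b).$$

Substituting in (3.3), we obtain (3.1). ■

## 4. THE PROXIMAL POINT ALGORITHM WITH RELATIVE ERRORS

In this section, $\sigma_0,\sigma_1\ge0$ satisfy

$$\sigma:=\sigma_0+\sigma_1<\cos\alpha(T),$$

and $\{(x_n,v_n)\}_{n\ge0}$ is a sequence in the graph of $T$ such that

$$(RPR)\qquad\|x_n-x_{n-1}+v_n\|\le\sigma_0\|v_n\|+\sigma_1\|v_{n-1}\|+\varepsilon_n,\qquad\forall n\in\mathbb N^*,$$

with $\varepsilon_n\ge0$. Relative tolerances of this kind come from M. V. Solodov and B. F. Svaiter [17], who follow each step by a corrective projection. No correction is made here. The constants $c,C,C_1,C_2$ depend only on $\cos\alpha(T)-\sigma$, and $C$ may change from line to line.

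**PROPOSITION 4.1:** *For all integers $0\le s<t$ and all $(p,u)$ in the graph of $T$,*

$$\sum_{n=s+1}^t\|v_n\|^2\le C\Big[\|v_s-u\|\,\|x_s-p\|+\|v_s\|^2+(t-s)\|u\|^2+\sum_{n=s+1}^t\varepsilon_n^2\Big]. \tag{4.1}$$

*In particular, if (P) has a solution and $\sum\varepsilon_n^2<+\infty$, then $\sum\|v_n\|^2<+\infty$.*

*Proof:* Let $\mathcal E$ denote the left side of (4.1).

1° *For every $\nu>\max\{\|v_s\|,\|v_t\|\}$,*

$$\mathcal E\le C\Big[\nu\|x_s-x_t\|+\nu^2+\sum_{n=s+1}^t\varepsilon_n^2\Big]. \tag{4.2}$$

Let $k=\lfloor\|x_s-x_t\|/\nu\rfloor+1$. The segment from $w_0=x_t+kv_t$ to $w_k=x_s+kv_s$ has length at most $3k\nu$. Divide it into $k$ equal parts by points $w_i$, and set $(x_i',v_i')=(J_k^Tw_i,A_k^Tw_i)$. These points of the graph lead from $(x_t,v_t)$ back to $(x_s,v_s)$, with $\|x_i'-x_{i-1}'\|\le3\nu$ and $\|v_i'\|\le4\nu$.

Apply (2.3) to the cycle $x_{s+1},\dots,x_t,x_1',\dots,x_k'$. By (RPR) and Minkowski's inequality,

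$$\cos\alpha(T)\sqrt{\mathcal E}\le\sigma\sqrt{\mathcal E}+\nu+\Big(\sum_{n=s+1}^t\varepsilon_n^2\Big)^{1/2}+7\nu\sqrt k .$$

As $k\nu\le\|x_s-x_t\|+\nu$, this proves (4.2).

2° *Inequality (4.1) holds when $u=0$.*

For $\mu>0$, the operator $T+\mu(I-p)$ has angle at most $\alpha(T)$, by Proposition 2.2. The points $(x_n,v_n+\mu(x_n-p))$, $s\le n\le t$, belong to its graph and satisfy (RPR) with errors $\varepsilon_n+O(\mu)$.

Continue this finite sequence by exact proximal steps for $T+\mu(I-p)$. They satisfy (RPR) with no error. The resolvent is a strict contraction with fixed point $p$, so the continued sequence tends to $(p,0)$. Apply (4.2) between $s$ and an index tending to infinity, then let $\mu\to0$.

3° *The general case.*

The points $(x_n,v_n-u)$ satisfy (RPR) for $T-u$, with errors $\varepsilon_n+2\|u\|$, and $p$ is a zero of $T-u$. Apply 2° and use $\|v_n\|^2\le2\|v_n-u\|^2+2\|u\|^2$. ■

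**THEOREM 4.2:** *Assume that (P) has a solution and*

(i) *$\mathcal H$ has finite dimension,*

(ii) *$\{\varepsilon_n\}$ is nonincreasing and summable.*

*Then $\sum\|v_n\|<+\infty$, $\sum\|x_n-x_{n-1}\|<+\infty$, and $\{x_n\}$ converges to a solution of (P).*

*Proof:* After a translation, $0\in T0$. Adding $2^{-n}$ to $\varepsilon_n$, we may assume $\varepsilon_n>0$. We set $\varepsilon_0=\varepsilon_1$.

1° *Division into blocks.*

The numbers $a_n=\|v_n\|+\varepsilon_n$ are positive, and they tend to $0$ by Proposition 4.1. Let $\nu_j=2^{-j}a_0$, and let $t_j$ be the first index $n$ with $a_n\le\nu_j$. The sequence $\{t_j\}$ is nondecreasing, starts at $0$ and tends to infinity. Set

$$y_j=x_{t_j},\qquad k_j=t_{j+1}-t_j,\qquad\ell_j=k_j\nu_j,\qquad\eta_j=\nu_j+\sum_{t_j<n\le t_{j+1}}\varepsilon_n .$$

Then $\sum\eta_j<+\infty$. Moreover, $\varepsilon_n\le\nu_j$ for $n\ge t_j$, and $a_n>\nu_j/2$ for $n<t_{j+1}$.

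When $k_j\ge1$, apply (4.1) on $[t_j,t_{j+1}]$ with $(p,u)=(y_j,v_{t_j})$. Its left side is then at most $Ck_j\nu_j^2$. The Cauchy-Schwarz inequality and (RPR) give, for every $j$,

$$\sum_{t_j<n\le t_{j+1}}\big(\|v_n\|+\|x_n-x_{n-1}\|\big)\le C_1\ell_j . \tag{4.3}$$

Since the graph of $T$ is closed, it suffices to prove that $\sum\ell_j<+\infty$.

2° *There are $c,C_2>0$ such that, whenever $c\ell_j>\eta_j$, some unit vector $g_j$ satisfies*

$$\langle g_j,y_j\rangle\ge c\ell_j,\qquad\langle g_j,y_j-y_m\rangle\ge c\ell_j-C_2\,2^{j-m}\sum_{i=j}^{m-1}\ell_i\quad(m>j). \tag{4.4}$$

Let $k=k_j\ge1$, $p=J_k^Ty_j$ and $u=A_k^Ty_j$. Then $y_j-p=ku$ and $\|u\|\le\nu_j$. By (4.1),

$$(k-1)\frac{\nu_j^2}4\le\sum_{t_j<n<t_{j+1}}a_n^2\le C\nu_j\,(k\|u\|+\eta_j).$$

As $\nu_j\le\eta_j$, this can be written $2c\ell_j\le k\|u\|+\eta_j$, which defines $c$.

If $c\ell_j>\eta_j$, we get $k\|u\|\ge c\ell_j$, that is $\|u\|\ge c\nu_j$. Set $g_j=u/\|u\|$. For $v\in Tx$, monotonicity gives $\langle u,p-x\rangle\ge-\|v\|\,\|p-x\|$, whence

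$$\langle g_j,y_j-x\rangle\ge c\ell_j-\frac{\|v\|}{c\nu_j}\big(\ell_j+\|y_j-x\|\big).$$

Take $(x,v)=(0,0)$, then $(x,v)=(y_m,v_{t_m})$, and use (4.3).

3° *Normalization.*

We do not yet know that $\{y_j\}$ is bounded. Set

$$R_j=\max\{1,\|y_0\|,\dots,\|y_j\|\},\qquad\tilde y_j=y_j/R_j,\qquad\tilde\ell_j=\ell_j/R_j .$$

From $0\le R_{j+1}-R_j\le\|y_{j+1}-y_j\|\le C_1\ell_j$ we deduce

$$R_{j+1}\le R_j(1+C_1\tilde\ell_j),\qquad\|\tilde y_{j+1}-\tilde y_j\|\le2C_1\tilde\ell_j . \tag{4.5}$$

The identity

$$\tilde y_j-\tilde y_m=\Big(\frac1{R_j}-\frac1{R_m}\Big)y_j+\frac{y_j-y_m}{R_m}$$

shows that (4.4) still holds, for the same indices $j$, with $\tilde y$ and $\tilde\ell$ in place of $y$ and $\ell$.

4° *The series $\sum\tilde\ell_j$ converges.*

Fix $J,q\in\mathbb N^*$, and set

$$S=\sum_{j<J}\tilde\ell_j,\qquad r_j=C_2\,2^{-q/2}\sum_{j\le i<J}2^{(j-i)/2}\tilde\ell_i .$$

Then $\sum_{j<J}r_j\le4C_22^{-q/2}S$. For $m\ge j+q$ and $j\le i<m$, we have $2^{j-m}\le2^{-q/2}2^{(j-i)/2}$. Hence, for every $j<J$,

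$$\operatorname{dist}\Big(\tilde y_j,\operatorname{conv}\big(\{0\}\cup\{\tilde y_m:j+q\le m<J\}\big)\Big)\ge c\tilde\ell_j-r_j-\eta_j .$$

Indeed, this follows from 3° when $c\ell_j>\eta_j$, and the right side is nonpositive otherwise.

For each residue class modulo $q$, consider the polygonal line through the points $\tilde y_j$, $j<J$, of that class, followed by $0$. Its diameter is at most $2$, and by (4.5) its length is at most $2C_1S+1$. Applying Proposition 3.1 to these $q$ lines and adding, we find

$$cS\le4C_22^{-q/2}S+\sum_j\eta_j+q\,[\theta(2C_1S+1)+2L].$$

Choose $q$ with $4C_22^{-q/2}\le c/4$, then $\theta$ with $2q\theta C_1\le c/4$. This bounds $S$ independently of $J$.

By (4.5), $\{R_j\}$ is now bounded. Therefore $\sum\ell_j<+\infty$. ■

## 5. THE PERTURBED GENERALIZED PROXIMAL POINT ALGORITHM

We return to (PGPR). The operators $T_n$ are maximal monotone, and nothing is assumed about their angles. We write

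$$\varepsilon_n(\rho)=\|e_n\|+\delta_\rho(T_n,T).$$

**THEOREM 5.1:** *Let $\{z_n\}$ be generated by (PGPR). Assume that (P) has a solution and*

(i) $H\preceq H_n\preceq\kappa H,\quad\forall n\in\mathbb N^*$,

(ii) $|\vartheta_n-1|\le\omega,\quad\forall n\in\mathbb N^*$,

(iii) $(1+\omega)\dfrac\kappa{\kappa+1}<\cos^2\dfrac{\alpha(T)}2$,

(iv) *either $T_n=T$ for all $n$, or $\{z_n\}$ is bounded.*

*Then the following assertions hold.*

(a) *If $\sum\varepsilon_n(\rho)^2<+\infty$ for every $\rho\ge0$, then*

$$\sum\|z_n-J_1^Tz_n\|^2<+\infty,\qquad\sum\|z_n-z_{n-1}\|^2<+\infty,$$

*and every weak cluster point of $\{z_n\}$ solves (P).*

(b) *If $\mathcal H$ has finite dimension and, for every $\rho\ge0$, $\{\varepsilon_n(\rho)\}$ is majorized by a nonincreasing summable sequence, then $\sum\|z_n-z_{n-1}\|<+\infty$ and $\{z_n\}$ converges to a solution of (P).*

*Proof:* Set

$$x_n=(I+H_n^{-1}T)^{-1}z_{n-1},\qquad d_n=z_{n-1}-x_n,\qquad q_n=H_nd_n\in Tx_n,$$

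and define $\tilde e_n$ by $z_n=z_{n-1}-\vartheta_nd_n+\tilde e_n$. Here $C$ denotes constants independent of $n$.

1° *There is $\rho\ge0$ such that $\|\tilde e_n\|\le C\varepsilon_n(\rho)$.*

This is clear if $T_n=T$, so assume that $\{z_n\}$ is bounded. The resolvents of $H_n^{-1}T$ and $H_n^{-1}T_n$ are nonexpansive for $\|\cdot\|_{H_n}$, hence uniformly Lipschitz by (i). The first one fixes the solutions of (P), so $\rho=\sup\|x_n+q_n\|$ is finite.

Let $x_n'=J_1^{T_n}(x_n+q_n)$ and $q_n'=x_n+q_n-x_n'\in T_nx_n'$. Since $x_n=J_1^T(x_n+q_n)$,

$$\|x_n'-x_n\|=\|q_n'-q_n\|\le\delta_\rho(T_n,T).$$

The resolvent of $H_n^{-1}T_n$ maps $x_n'+H_n^{-1}q_n'$ to $x_n'$, and the former point is within $C\delta_\rho(T_n,T)$ of $z_{n-1}$. Thus $\|(I+H_n^{-1}T_n)^{-1}z_{n-1}-x_n\|\le C\delta_\rho(T_n,T)$, which proves 1°.

2° *Reduction to (RPR).*

Use the inner product $\langle\cdot,\cdot\rangle_H$. Let $\gamma=(\kappa+1)/(2\kappa)$ and $v_n=\gamma H^{-1}q_n$. The points $(x_n,v_n)$ lie in the graph of $\gamma H^{-1}T$, whose angle is $\alpha(T)$.

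The operator $\gamma^{-1}H_n^{-1}H$ maps $v_n$ to $d_n$. It is self-adjoint for this inner product, and its spectrum lies in $[1-\sigma_0,1+\sigma_0]$, where $\sigma_0=(\kappa-1)/(\kappa+1)$. Hence $\|d_n-v_n\|_H\le\sigma_0\|v_n\|_H$. For $n\ge2$,

$$x_n-x_{n-1}+v_n=(v_n-d_n)+(1-\vartheta_{n-1})d_{n-1}+\tilde e_{n-1}.$$

After a shift of the index, this is (RPR) with $\sigma_1=\omega(1+\sigma_0)$ and errors $C\varepsilon_{n-1}(\rho)$. The condition $\sigma_0+\sigma_1<\cos\alpha(T)$ reads $(1+\omega)(1+\sigma_0)<1+\cos\alpha(T)$, which is (iii).

3° *Conclusion.*

We have

$$\|z_n-z_{n-1}\|\le C\|v_n\|+\|\tilde e_n\|,\qquad\|z_{n-1}-J_1^Tz_{n-1}\|\le2\|d_n\|+\|q_n\|\le C\|v_n\| .$$

Assertion (a) follows from Proposition 4.1 and the demiclosedness of $I-J_1^T$. Assertion (b) follows from Theorem 4.2. ■

*Remark 5.2:* For $\omega=0$, hypothesis (iii) is exactly $\kappa<\kappa(T)$. We do not claim that its dependence on $\omega$ is optimal. For $\kappa=1$ and $\omega=0$, assertion (b) extends the finite length theorem of [7], at constant step, from subdifferentials to all operators of angle less than $\pi/2$ having a zero.

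*Remark 5.3:* By Proposition 2.2, $\kappa(T)\ge\cot^2(\pi/2k)$ when $T$ is $k$-cyclically monotone. For a variational inequality with $T=\partial f+K^*BK$, where $B$ is $\mu$-strongly monotone and $L$-Lipschitz, we get $\kappa(T)\ge(L+\mu)/(L-\mu)$. This bound is independent of $f$ and $K$, and the solution need not be unique.

## 6. THE THRESHOLD OF THE NONPERTURBED ALGORITHM

Section 5 turned a change of metric into a relative error. The reverse is also possible.

**LEMMA 6.1:** *Let $\kappa\ge1$ and $\sigma=(\kappa-1)/(\kappa+1)$. Assume that, for some metric $H_0$, there are $q_n\in Tz_n$ with*

$$\|z_{n-1}-z_n-H_0^{-1}q_n\|_{H_0}\le\sigma\|H_0^{-1}q_n\|_{H_0},\qquad\forall n\in\mathbb N^* .$$

*Then $\{z_n\}$ is generated by (GPR), for metrics satisfying (1.1) with $H=H_0/(1+\sigma)$.*

*Proof:* Work with $\langle\cdot,\cdot\rangle_{H_0}$. Let $v_n=H_0^{-1}q_n$ and $r_n=z_{n-1}-z_n-v_n$. A suitable multiple $E_n$ of a reflection, or of the identity, is self-adjoint, has norm at most $\sigma$, and maps $v_n$ to $r_n$. Then $H_n=H_0(I+E_n)^{-1}$ lies between $H_0/(1+\sigma)$ and $H_0/(1-\sigma)$, and $H_n(z_{n-1}-z_n)=q_n\in Tz_n$. ■

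**THEOREM 6.2:** *Let $T$ be any maximal monotone operator on $\mathcal H$, and let $\kappa\ge1$.*

(a) *If $\kappa<\kappa(T)$, then for every $w$ in the range of $T$, every $H$ and all metrics satisfying (1.1), each sequence generated by (GPR) for $T-w$ satisfies*

$$\sum_{n\ge1}\operatorname{dist}(w,Tz_n)^2<+\infty .$$

*In finite dimension, it has finite length and converges to a point of $T^{-1}w$.*

(b) *If $\kappa>\kappa(T)$, there are $w$ in the range of $T$, a metric $H$ and a periodic sequence $\{H_n\}$ satisfying (1.1), for which (GPR) applied to $T-w$ has a nonconstant periodic orbit.*

*Proof:* Since $H_n(z_{n-1}-z_n)\in Tz_n-w$, assertion (a) is Theorem 5.1 for $T-w$, with $\omega=0$.

For (b), define $\alpha\in\,]0,\pi/2[$ by $\cos\alpha=\sigma=(\kappa-1)/(\kappa+1)$. Then $\kappa=\cot^2(\alpha/2)$, so $\alpha<\alpha(T)$. Some surface $(X,V)$ of $T$ therefore violates (2.1) at a point of differentiability. We take this point as origin and set $w=V(0)$.

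1° *Normal form of $G$.*

Let $S$ be the symmetric part of $G$, and $a=|G_{12}-G_{21}|/2$. We have

$$a>\tfrac12\tan\alpha\,\operatorname{tr}S\ge\tan\alpha\,\sqrt{\det S}.$$

Define $\alpha'\in\,]\alpha,\pi/2]$ by $\cot\alpha'=\sqrt{\det S}/a$, and identify $\mathbb R^2$ with $\mathbb C$.

An invertible linear change of parameters $Q$ replaces $G$ by $Q^*GQ$, and so multiplies its skew part by $\det Q$. Given $\gamma>0$, we can thus make $G$ equal to multiplication by $\gamma e^{i\alpha'}$ if $\det S>0$. If $\det S=0$, we can bring $G$ arbitrarily close to this map, by contracting the range of $S$ and dilating its kernel.

2° *A periodic orbit of the tangent problem.*

Choose $N$ with $\pi/N<\alpha'-\alpha$, and set

$$p_n=e^{-2\pi in/N},\qquad\psi=\frac\pi2+\frac\pi N-\alpha'\in\Big]0,\frac\pi2-\alpha\Big[,\qquad\gamma=\frac{2\sin(\pi/N)}{\cos\psi}.$$

Then $p_{n-1}-p_n=(e^{i\psi}\cos\psi)\,\gamma e^{i\alpha'}p_n$, and $|e^{i\psi}\cos\psi-1|=\sin\psi<\sigma$. By 1°, we can choose the parameters so that $G$ is invertible and

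$$|p_{n-1}-p_n-Gp_n|<\sigma|Gp_n|,\qquad\forall n. \tag{6.1}$$

3° *Choice of the reference metric.*

Let $U=DX(0)$ and $W=DV(0)\,G^{-1}$, so that $U^*W=W^*U$ is the identity of $\mathbb R^2$. Define

$$H_0=WW^*+(I-UW^*)^*(I-UW^*).$$

This operator is bounded and self-adjoint. It is coercive because $x=UW^*x+(I-UW^*)x$. Moreover $H_0U=W$. Consequently $U$ is an isometry from $\mathbb R^2$ into $(\mathcal H,\|\cdot\|_{H_0})$, and $H_0^{-1}DV(0)=UG$.

4° *Return to $T$.*

For small $h>0$, set $z_n=X(hp_n)$ and $q_n=V(hp_n)-w\in(T-w)z_n$. These sequences are $N$-periodic, and

$$z_{n-1}-z_n=hU(p_{n-1}-p_n)+o(h),\qquad H_0^{-1}q_n=hUGp_n+o(h).$$

The finitely many inequalities (6.1) are strict. Hence, for $h$ small enough, $z_n\ne z_{n-1}$ and Lemma 6.1 applies to $T-w$. The metrics it provides may be chosen $N$-periodic. ■

**COROLLARY 6.3:** *For a maximal monotone operator $T$ on a finite-dimensional space, the following are equivalent:*

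(i) *for every $w$ in the range of $T$ and all metrics with $\sup\|H_n\|<+\infty$ and $\sup\|H_n^{-1}\|<+\infty$, every sequence generated by (GPR) for $T-w$ converges;*

(ii) *$T$ is the subdifferential of a proper closed convex function.*

*Proof:* By Theorem 6.2, (i) means $\kappa(T)=+\infty$. Apply Corollary 2.4. ■

*Remark 6.4:* In infinite dimension, the iterates may diverge even when $\alpha(T)=0$ and $\kappa>1$ is arbitrarily close to $1$. Let $(u_k)_{k\ge0}$ be an orthonormal basis, with $Tu_0=0$ and $Tu_k=2^{-k}u_k$ for $k\ge1$. Set

$$x_n=(I+T)^{-n}\sum_{k\ge1}\frac{u_k}k,\qquad v_n=Tx_n,\qquad z_n=x_n+\sigma\Big(\sum_{i=1}^n\|v_i\|\Big)u_0,$$

where $\sigma=(\kappa-1)/(\kappa+1)$. Lemma 6.1 applies to $\{z_n\}$ with $H_0=I$. For $2^{k-1}<n\le2^k$ we have $\|v_n\|\ge2^{-k}/(ek)$. Thus $\sum\|v_n\|=+\infty$ and $\|z_n\|\to+\infty$.

An error bound restores convergence in every dimension, on the whole range $\kappa<\kappa(T)$.

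**COROLLARY 6.5:** *Assume that (P) has a solution and*

(i) *(1.1) holds with $\kappa<\kappa(T)$,*

(ii) *there are $a,\tau>0$ such that $\operatorname{dist}(x,T^{-1}0)\le a\|v\|$ whenever $v\in Tx$ and $\|v\|\le\tau$.*

*Then every sequence generated by (GPR) converges strongly to a solution of (P), at an R-linear rate.*

*Proof:* With the notations of the proof of Theorem 5.1, we have $z_n=x_n$ and $v_n\to0$. Let $\mathcal E_s=\sum_{n>s}\|v_n\|_H^2$. Apply (4.1) with $u=0$, take the infimum over $p\in T^{-1}0$, and use (ii). For large $s$,

$$\mathcal E_s\le C\|v_s\|_H^2=C(\mathcal E_{s-1}-\mathcal E_s).$$

Hence $\mathcal E_s$ decreases geometrically, and $\|z_n-z_{n-1}\|$ is majorized by a convergent geometric sequence. The limit of $\{z_n\}$ solves (P) by Theorem 5.1(a). ■
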